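# No-gap second-order conditions for sparse optimal control of a quasilinear elliptic PDE in measure spaces with bounded desired state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a quasilinear elliptic equation by measures, with a bounded desired state and a $C^1$ nonlinearity. In dimensions one and two we characterize local quadratic growth by a second-order condition that uses the second derivative at the stationary control only. In dimension three the characterization holds if the state is continuous. It also holds for the isotropic homogeneous Dirichlet problem with Hölder continuous desired state and locally $C^{1,1}$ nonlinearity. A counterexample shows that it can fail in dimension three for a merely bounded desired state. Under structural assumptions on the support of the control we obtain an explicit form of the condition.

*Key words and phrases.* Measure controls, quasilinear elliptic equation, no-gap second-order conditions, quadratic growth.

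## 1. Introduction

We study second-order optimality conditions, in dimension $d\le3$, for the problem

$$\text{(P)}\qquad \min_{u\in\mathcal M_D(\overline\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\gamma\|u\|_{\mathcal M_D(\overline\Omega)},$$

$$\text{(Eq)}\qquad \text{s.t.}\quad -\nabla\cdot\xi(y)\rho\nabla y=u\ \text{ in }\Omega\cup\Gamma_N,\qquad y=0\ \text{ on }\Gamma_D.$$

Notation and hypotheses are collected in Section 1.1. Control by measures has been studied in [4, 12] for linear and in [5, 13] for semilinear elliptic equations. Problem (P) is due to Hoppe [10], who linearized (Eq) by the Kirchhoff transform and adapted the second-order analysis of Casas and Kunisch [5].

For $d\le2$ Hoppe obtained a necessary condition on the critical cone and two sufficient conditions on a larger cone. The first, [10, Theorem 4.4], gives quadratic growth in a $W^{-1,q}_D$-neighbourhood, but requires coercivity of the second derivative at all nearby controls. The second, [10, Theorem 4.5], requires coercivity only at the given control, but compares it only with controls whose states are $L^\infty$-close. For $d=3$, second-order results are obtained after restricting (P) to measures with bounded states.

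No-gap conditions for other control problems can be found in [1, 6, 7]. For measures, the closest result known to us is that of Wachsmuth and Walter [14]. They treat observation kernels that are $C^{1,\alpha}$ with values in a Hilbert space, and characterize growth in the bounded Lipschitz norm, which forces the solution to be a finite sum of Dirac measures. This does not cover our setting for $d\ge2$, where the Green function lacks this regularity and stationary controls have no atoms.

We assume throughout that $y_d\in L^\infty(\Omega)$ and $\xi\in C^1(\mathbb R)$. To a stationary control $\bar u$ we attach a number $\Lambda$, defined in (3.1). It combines the second derivative of the tracking term at $\bar u$ with the curvature of the measure norm. Our results are as follows.

1. Let $d\le2$, or let $d=3$ and the state be continuous. Then $\Lambda\ge0$ is necessary for local optimality, and $\Lambda>0$ is equivalent to quadratic growth in a $W^{-1,q}_D$-neighbourhood (Theorem 3.1). Rough coefficients and mixed boundary conditions are allowed as in [10]. In particular, the hypothesis of [10, Theorem 4.5] implies the conclusion of [10, Theorem 4.4]. That hypothesis is not necessary (Example 4.3).
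2. Let $\rho=\mathrm{id}$ and $\Gamma_N=\emptyset$. Under regularity and nondegeneracy assumptions on $\bar u$ and $y_d$, the condition $\Lambda>0$ splits for $d\ge2$ into a pointwise Legendre condition and positivity of an explicit quadratic form (Theorem 4.2).
3. Let $d=3$, $\rho=\mathrm{id}$, $\Gamma_N=\emptyset$, let $y_d$ be Hölder continuous and $\xi'$ locally Lipschitz. Then $\Lambda>0$ is equivalent to quadratic growth for every stationary control (Theorem 5.2). This is false for merely bounded $y_d$ (Theorem 5.4).

The unbounded desired states admitted in [10, Theorem 4.4] are not treated here.

The main difficulty is that competing states are close only in $L^2$, where the Kirchhoff transform has in general no second-order expansion. We show that the expansion holds nevertheless along all sequences that could violate quadratic growth. Up to a negligible error, such controls have locally one sign, and this prevents their states from concentrating.

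Section 2 contains the estimates behind this argument. Section 3 proves the no-gap conditions, Section 4 their explicit form, and Section 5 the additional results for $d=3$.

### 1.1. Notation and Assumptions

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $B_r(x)$ for open balls in $\mathbb R^d$, and $\lesssim$ for inequality up to a constant. A subscript $D$ indicates zero boundary values on $\Gamma_D$. The space $\mathcal M:=\mathcal M_D(\overline\Omega)=C_D(\overline\Omega)^*$ carries the total variation norm $\|\cdot\|_{\mathcal M}$. The next two assumptions are always in force. The first is taken from [10].

**Assumption 1.1.** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, $\Omega\cup\Gamma_N$ is Gröger regular, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$ has positive surface measure. The matrix function $\rho$ is measurable, bounded and uniformly elliptic. For some $\bar q>d$ the map $-\nabla\cdot\rho^T\nabla\colon W_D^{1,\bar q}\to W_D^{-1,\bar q}$ is an isomorphism. (One may then take $2\le\bar q\le6$.)

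**Assumption 1.2.** $\xi\in C^1(\mathbb R)$ is bounded above and below by positive constants, $\gamma>0$, and $y_d\in L^\infty(\Omega)$.

We recall the following from [10, Propositions 2.2 and 2.4]. For $u\in\mathcal M$ there is exactly one $w=:Gu\in W_D^{1,\bar q'}$ with $\int\rho\nabla w\cdot\nabla\varphi=\int\varphi\,du$ for all $\varphi\in C_D^\infty(\Omega)$. The operator $G\colon\mathcal M\to L^{5/2}(\Omega)$ is injective, bounded, and sequentially weak-$\star$-to-strong continuous. With $\Xi(s)=\int_0^s\xi$, the solution of (Eq) is $S(u)=\Xi^{-1}(Gu)$. The reduced functional is therefore

$$\hat J(u)=\int_\Omega f(x,Gu)\,dx+\gamma\|u\|_{\mathcal M},\qquad f(x,s)=\tfrac12\big(\Xi^{-1}(s)-y_d(x)\big)^2 .$$

With $y=\Xi^{-1}(s)$ we put

$$g(x,s):=\partial_sf=\frac{y-y_d(x)}{\xi(y)},\qquad a(x,s):=\partial_s^2f=\frac{1-\xi'(y)g(x,s)}{\xi(y)^2}.$$

Given $\bar u\in\mathcal M$, let $\bar w=G\bar u$, $\bar y=S(\bar u)$, $\bar g=g(\cdot,\bar w)$ and $\bar a=a(\cdot,\bar w)$. The adjoint state $\bar p\in W_D^{1,\bar q}\subset C_D(\overline\Omega)$ solves $-\nabla\cdot\rho^T\nabla\bar p=\bar g$, so that $\int\bar p\,dv=\int\bar g\,Gv$ for $v\in\mathcal M$. Set

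$$D(u):=\gamma\|u\|_{\mathcal M}+\int\bar p\,du=\int(\gamma+\bar p)\,du^++\int(\gamma-\bar p)\,du^- .$$

We call $\bar u$ *stationary* if $|\bar p|\le\gamma$ and $D(\bar u)=0$. Then $D\ge0$, and $\bar p=\mp\gamma$ on $\operatorname{supp}\bar u^\pm$.

Fix $q\in(1,\frac d{d-1})$. Local solutions are understood in the topology of $W_D^{-1,q}$. They are stationary by [10, Theorem 3.2]. From now on $\bar u$ denotes a stationary control. *Quadratic growth* means that for some $\delta,\varepsilon>0$

$$\hat J(u)\ge\hat J(\bar u)+\tfrac\delta2\|S(u)-\bar y\|_2^2\qquad\forall u\in\mathcal M,\ \|u-\bar u\|_{W_D^{-1,q}}<\varepsilon. \tag{QG}$$

Since $\Xi$ is bi-Lipschitz, $\|S(\bar u+v)-\bar y\|_2$ is comparable to $\|Gv\|_2$. It is thus also comparable to the norm of the linearized state $z_v=Gv/\xi(\bar y)$, which is used in [10].

## 2. Regularity of stationary controls and an interpolation inequality

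We first bound the state and the mass of $\bar u$ on small balls. Then we prove the estimate that excludes concentration.

To justify nonlinear test functions we regularize a measure $u$ by

$$u_n(x)=\int\frac{\mathbf 1_{B_{1/n}(x')}(x)}{|B_{1/n}(x')\cap\Omega|}\,du(x'),\qquad x\in\Omega.$$

This operation is linear and order preserving. We have $u_n\in L^\infty(\Omega)$, $u_n\rightharpoonup^\star u$, $\|u_n\|_1\le\|u\|_{\mathcal M}$, and $\int_{B_r(x)\cap\Omega}|u_n|\le|u|(B_{r+1/n}(x))$. Moreover, $Gu_n\in H_D^1$ is the usual weak solution.

### 2.1. Boundedness of the state

For the Dirichlet Laplacian, results like the next one are in [5, 12, 13]. We adapt the truncation argument of Ponce and Wilmet [13].

**Lemma 2.1.** *We have $\|\bar y\|_\infty\le\|y_d\|_\infty$ and $\bar w\in H^1_D$. In particular $\bar g,\bar a\in L^\infty(\Omega)$.*

*Proof.* Let $M>\|y_d\|_\infty$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, $s\chi'(s)\le0$ and $\{\chi=1\}=[\Xi(-M),\Xi(M)]$. Put $T(s)=\int_0^s\chi$ and $w_n=G\bar u_n$. Testing with $\chi(w_n)\varphi$ shows that $T(w_n)=G\tilde u_n$, where

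$$\tilde u_n=\chi(w_n)\bar u_n-\chi'(w_n)\rho\nabla w_n\cdot\nabla w_n .$$

Testing with $\operatorname{sgn}(w_n)(1-\chi(w_n))$ gives

$$\int|\chi'(w_n)|\,\rho\nabla w_n\cdot\nabla w_n\le\int(1-\chi(w_n))|\bar u_n|.$$

Hence $\|\tilde u_n\|_1\le\|\bar u\|_{\mathcal M}$. A weak-$\star$ accumulation point $\tilde u$ satisfies $G\tilde u=T(\bar w)$ and $\|\tilde u\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}$. Therefore

$$0\le D(\tilde u)-D(\bar u)\le\int\bar g\,(T(\bar w)-\bar w).$$

The integrand vanishes where $|\bar y|\le M$ and is negative elsewhere. So $|\bar y|\le M$ a.e., and $T(\bar w)=\bar w$. Finally, testing with $T(w_n)$ gives $\|\nabla T(w_n)\|_2^2\lesssim\sup|T|\,\|\bar u\|_{\mathcal M}$, whence $\bar w\in H_D^1$. ☐

### 2.2. Density of the control

The compact sets $\Omega_+=\{\bar p\le-\gamma/2\}$, $\Omega_-=\{\bar p\ge\gamma/2\}$ and $\Gamma_D$ are pairwise disjoint. Fix $\bar r\in(0,1]$ such that no ball of radius $\bar r$ meets two of them. Define

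$$\omega(r):=\sup\{s^{2-d}|\bar u|(B_s(x)):\ x\in\mathbb R^d,\ 0<s\le r\}.$$

We shall use the vanishing density condition

$$\omega(r)\to0\quad\text{as }r\to0. \tag{V}$$

A *cutoff for $B_s(x)$* is a function $\zeta\in C_c^\infty(B_{2s}(x))$ with $0\le\zeta\le1$, $\zeta=1$ on $B_s(x)$, and $|\nabla\zeta|\lesssim1/s$.

**Lemma 2.2.** *Condition (V) holds if $d\le2$, and also if $d=3$ and $\bar y\in C(\overline\Omega)$.*

*Proof.* Let $2s\le\bar r$ and let $B_s(x)$ meet $\operatorname{supp}\bar u^+$; the case of $\bar u^-$ is symmetric. Then $B_{2s}(x)$ misses $\Gamma_D$, and $\bar u\ge0$ on it. Testing with the square of a cutoff gives

$$s^{2-d}|\bar u|(B_s(x))\lesssim s^{1-d/2}\|\zeta\nabla\bar w\|_2 .$$

For $d\le2$ the right-hand side tends to zero uniformly in $x$, by Lemma 2.1.

By density, $\int\rho\nabla\bar w\cdot\nabla(\zeta^2\phi)\ge0$ for all nonnegative $\phi\in H^1(\Omega)$. The choice $\phi=(\sup_{B_{2s}(x)\cap\Omega}\bar w-\bar w)^+$ yields $s^{1-d/2}\|\zeta\nabla\bar w\|_2\lesssim\operatorname{osc}_{B_{2s}(x)\cap\Omega}\bar w$. This settles the continuous case. ☐

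### 2.3. A one-sided interpolation inequality

We call $u\in\mathcal M$ *aligned* if $u^+$ is concentrated on $\Omega_+$ and $u^-$ on $\Omega_-$. The next estimate resembles interpolation between $L^2$ and BMO, cf. [11, Theorem 9.1]. Here, however, a density bound is needed only for $\bar u$, while only the sign of $u$ is used.

**Proposition 2.3.** *Let $u$ be aligned and $h=G(u-\bar u)$. For $0<r\le\bar r$,*

$$\int_\Omega|h|^{5/2}\le C\big(\omega(r)+r^{-d/2}\|h\|_2\big)^{1/2}\|h\|_2^2,$$

*with $C$ independent of $u$ and $r$.*

*Proof. Step 1: a local estimate.* Let $x\in\Omega$, $3s\le\bar r$ and $\lambda>0$. Writing $B_s=B_s(x)$, suppose that

$$\int_{B_{2s}\cap\Omega}h^2\le\lambda^2(2s)^d,\qquad|\bar u|(B_{3s})\le\lambda(3s)^{d-2}. \tag{2.1}$$

We claim that

$$\int_{B_s\cap\Omega}|h|^{5/2}\lesssim\lambda^{5/2}s^d. \tag{2.2}$$

Put $\sigma=\pm1$ if $B_{3s}$ meets $\Omega_\pm$, and $\sigma=0$ if it meets neither. Let $h_n=G(u_n-\bar u_n)/\lambda$ with $1/n<s$, and let $\zeta$ be a cutoff for $B_s$. We use a test function of Boccardo–Gallouët type [2],

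$$\varphi=\zeta^2(\sigma-\vartheta(h_n)),\qquad\vartheta(t)=\operatorname{sgn}(t)\big(1-(1+|t|)^{-1/6}\big).$$

It belongs to $H^1_D$, because $B_{3s}$ misses $\Gamma_D$ when $\sigma\ne0$. Alignment and $|\vartheta|<1$ give $u_n\varphi\ge0$. Consequently $\int\rho\nabla h_n\cdot\nabla\varphi\ge-2(3s)^{d-2}$. By ellipticity, Young's inequality and (2.1), for large $n$,

$$\int_\Omega\frac{\zeta^2|\nabla h_n|^2}{(1+|h_n|)^{7/6}}\lesssim s^{d-2}+s^{-2}\int_{B_{2s}\cap\Omega}(1+|h_n|)^{7/6}\lesssim s^{d-2}.$$

Thus $\Phi=\zeta(1+|h_n|)^{5/12}$ satisfies $\|\Phi\|_{H^1}^2\lesssim s^{d-2}$ and $\|\Phi\|_2^2\lesssim s^d$. The Gagliardo–Nirenberg inequality $\|\Phi\|_6\lesssim\|\Phi\|_{H^1}^{d/3}\|\Phi\|_2^{1-d/3}$ gives $\|\Phi\|_6^6\lesssim s^d$. Letting $n\to\infty$ proves (2.2).

*Step 2: a covering argument.* We may assume $h\ne0$ and $\omega(r)<\infty$. Set $\lambda=\omega(r)+(r/15)^{-d/2}\|h\|_2$.

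Let $x\in\Omega$ be a Lebesgue point of $h^2$ with $|h(x)|>\lambda$. The continuous function $s\mapsto s^{-d}\int_{B_s(x)\cap\Omega}h^2$ exceeds $\lambda^2$ for small $s$ and is less than $\lambda^2$ for $s>r/15$. Let $s_x\le r/15$ be the largest radius at which it equals $\lambda^2$. Then (2.1) holds with $s=5s_x$.

By Vitali's lemma there are disjoint balls $B_{s_i}(x_i)$, $s_i=s_{x_i}$, whose fivefold enlargements cover almost all of $\{|h|>\lambda\}$. By (2.2),

$$\int_{\{|h|>\lambda\}}|h|^{5/2}\lesssim\lambda^{5/2}\sum_is_i^d=\lambda^{1/2}\sum_i\int_{B_{s_i}(x_i)\cap\Omega}h^2\le\lambda^{1/2}\|h\|_2^2.$$

On $\{|h|\le\lambda\}$ the same bound is immediate. ☐

## 3. No-gap second-order optimality conditions

Let $Q(h):=\int_\Omega\bar a\,h^2$, a bounded quadratic form on $L^2(\Omega)$. The value $Q(Gv)$ is the second derivative $F''(\bar u)v^2$ of [10, (4.1)]. We define

$$\Lambda:=\liminf_{\substack{v\in\mathcal M\setminus\{0\}\\ \|Gv\|_2\to0}}\frac{Q(Gv)+2D(\bar u+v)}{\|Gv\|_2^2},\qquad
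\Lambda_J:=\liminf_{\substack{v\in\mathcal M\setminus\{0\}\\ \|Gv\|_2\to0}}\frac{2\big(\hat J(\bar u+v)-\hat J(\bar u)\big)}{\|Gv\|_2^2}. \tag{3.1}$$

The term containing $D$ is a second-order difference quotient of the measure norm, as in the theory of second subderivatives; cf. [6, 14]. The number $\Lambda$ depends on the nonlinearity only through $\xi$ and $\xi'$ along $\bar y$, whereas $\Lambda_J$ is the actual growth constant.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\bar u$ be stationary. If $d=3$, assume (V), for instance $\bar y\in C(\overline\Omega)$. Then $\Lambda_J=\Lambda$, and:*

1. *If $\bar u$ is a local solution of (P), then $\Lambda\ge0$.*
2. *The growth condition (QG) holds if and only if $\Lambda>0$.*

Before the proof we compare the neighbourhoods involved. This step does not need (V).

**Lemma 3.2.** *Local optimality implies $\Lambda_J\ge0$, and (QG) is equivalent to $\Lambda_J>0$.*

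*Proof.* If $\hat J(u_k)$ is bounded, then $(u_k)$ is bounded in $\mathcal M$. For such sequences, $u_k\to\bar u$ in $W_D^{-1,q}$ and $\|G(u_k-\bar u)\|_2\to0$ are both equivalent to $u_k\rightharpoonup^\star\bar u$. Indeed, $G$ and the embedding into $W_D^{-1,q}$ are injective and weak-$\star$-to-strong continuous. Hence a sequence realizing $\Lambda_J\le0$ contradicts (QG), and one realizing $\Lambda_J<0$ contradicts local optimality.

If (QG) fails, there are $u_k\to\bar u$ in $W_D^{-1,q}$ with $\hat J(u_k)<\hat J(\bar u)+\frac1k\|S(u_k)-\bar y\|_2^2$. Since $\|S(u)-\bar y\|_2^2\le4\hat J(u)+4\hat J(\bar u)$, the values $\hat J(u_k)$ are bounded. So $\Lambda_J\le0$. ☐

*Proof of Theorem 3.1.* By Lemma 2.2, (V) holds in all cases. With $\mathcal R(x,t)=f(x,\bar w(x)+t)-f(x,\bar w(x))-\bar g(x)t$ we have

$$\hat J(\bar u+v)-\hat J(\bar u)=\int_\Omega\mathcal R(x,Gv)\,dx+D(\bar u+v). \tag{3.2}$$

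For each $\eta>0$ there is $C_\eta$ such that

$$|\mathcal R(x,t)-\tfrac12\bar a(x)t^2|\le\eta t^2+C_\eta\min(t^2,|t|^{5/2})\qquad\text{for a.e. }x\text{ and all }t. \tag{3.3}$$

For small $|t|$ this follows from Taylor's formula, since $\bar w$ and $y_d$ are bounded. For $|t|$ bounded away from zero it follows from $|\mathcal R(x,t)|\lesssim1+t^2$.

By (3.2) and (3.3), both quotients in (3.1) differ from $2D(\bar u+v)/\|Gv\|_2^2$ by a bounded amount. It therefore suffices to show that their difference tends to zero along every sequence $u_k=\bar u+v_k$ with

$$t_k:=\|Gv_k\|_2\to0,\qquad D(u_k)=O(t_k^2).$$

Let $u_k'=u_k^+|_{\Omega_+}-u_k^-|_{\Omega_-}$. This measure is aligned, and the definition of $D$ gives $\|u_k-u_k'\|_{\mathcal M}\le2D(u_k)/\gamma$. Thus $h_k=G(u_k'-\bar u)$ satisfies $\|Gv_k-h_k\|_{5/2}=O(t_k^2)$. Proposition 2.3 now yields

$$\limsup_{k\to\infty}\ t_k^{-2}\int_\Omega|Gv_k|^{5/2}\lesssim\omega(r)^{1/2}\qquad\text{for every }r\le\bar r .$$

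By (V) the left-hand side is zero. From (3.3) we obtain $\int\mathcal R(x,Gv_k)=\frac12Q(Gv_k)+o(t_k^2)$. Hence $\Lambda_J=\Lambda$, and Lemma 3.2 gives the remaining assertions. ☐

**Corollary 3.3.** *In the setting of Theorem 3.1, (QG) holds if for some $\kappa,\tau>0$*

$$Q(Gv)\ge\kappa\|Gv\|_2^2\qquad\text{for all }v\in\mathcal M\text{ with }\hat J'(\bar u;v)\le\tau\|Gv\|_2. \tag{3.4}$$

*Proof.* Convexity gives $D(\bar u+v)\ge D'(\bar u;v)=\hat J'(\bar u;v)$. The first quotient in (3.1) is therefore at least $\min(\kappa,\,2\tau/\|Gv\|_2-\|\bar a\|_\infty)$, so $\Lambda\ge\kappa$. ☐

Up to the values of the constants, (3.4) is the second-order hypothesis of [10, Theorem 4.5]. The extended cone is printed there with $\tau\|z_v\|_2^2$, although the proofs use the first power. The printed version also implies (3.4), since every direction has a positive multiple in that set.

## 4. An explicit form for regular supports

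We now evaluate the condition $\Lambda>0$ for controls that act on smooth hypersurfaces and smooth subdomains.

**Assumption 4.1.** Let $\rho=\mathrm{id}$ and $\Gamma_N=\emptyset$, and let $\bar y,y_d$ be Hölder continuous on $\overline\Omega$. Suppose that $\operatorname{supp}\bar u=\{|\bar p|=\gamma\}$ is the disjoint union of a smooth compact hypersurface $\Sigma$ without boundary and the closure $K$ of a smooth open set. Either may be empty. On $\Sigma$ let $\bar u=m\,d\sigma$, where $m$ is continuous and $m(\bar y-y_d)$ has no zero.

For $d=1$, the set $\Sigma$ is finite and $\sigma$ is the counting measure. Let $\mathbf n$ be a smooth unit normal on $\Sigma$, and put $\psi=\gamma-|\bar p|$. Schauder theory gives $\bar p\in C^2(\Omega)$. Since $\nabla\bar p=0$ on $\Sigma$,

$$\psi(x+s\mathbf n(x))=\tfrac12|\bar g(x)|s^2+o(s^2)\quad\text{uniformly in }x\in\Sigma. \tag{4.1}$$

Let $\mathcal D=G(L^2(\Omega))\subset C_D(\overline\Omega)\cap H^2_{\rm loc}(\Omega)$, normed by $\|\Delta z\|_2$, and let $\mathcal Z=\{z\in\mathcal D:z=0\text{ on }\operatorname{supp}\bar u\}$. Denote by $\mathcal H$ the space of $h\in L^2(\Omega)$ for which there is $[h]\in L^2(\Sigma)$ with

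$$-\int_\Omega h\,\Delta z=\int_\Sigma[h]\,\partial_{\mathbf n}z\,d\sigma\qquad\forall z\in\mathcal Z.$$

Such an $h$ is harmonic off $\operatorname{supp}\bar u$. The uniquely determined function $[h]$ is its jump across $\Sigma$.

**Theorem 4.2.** *Let Assumptions 1.1, 1.2 and 4.1 hold, and let $d\in\{2,3\}$. Then (QG) holds if and only if*

$$\xi'(\bar y)(\bar y-y_d)<\xi(\bar y)\quad\text{on }\Sigma, \tag{4.2}$$

$$Q(h)+\int_\Sigma\frac{|\bar g|}{|m|}[h]^2\,d\sigma>0\qquad\forall h\in\mathcal H\setminus\{0\}. \tag{4.3}$$

*At a local solution both inequalities hold in non-strict form. For $d=1$, (4.2) and (4.3) are still sufficient for (QG).*

The surface term is the cost of displacing $\Sigma$. It is analogous to the curvature terms for bang-bang controls in [6] and for Dirac measures in [14], and as there we obtain the lower bound by duality.

*Proof.* Theorem 3.1 applies, and (4.2) means $\bar a>0$ on $\Sigma$. We use the following consequence of Caccioppoli's inequality and Rellich's theorem:

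(C) If the $v_k$ are supported in a fixed compact set $E\subset\Omega$ and $(Gv_k)$ is bounded in $L^2(\Omega)$, then $(Gv_k)$ is precompact in $L^2(\Omega\setminus U)$ for each neighbourhood $U$ of $E$.

*Necessity.* Suppose that $\Lambda\ge\kappa$ for some $\kappa\in[0,\infty)$. For $\eta\in L^2(\Sigma)$ define $h^\eta\in L^2(\Omega)$ by $-\int h^\eta\Delta z=\int_\Sigma\eta\,\partial_{\mathbf n}z$ for all $z\in\mathcal D$. By the trace theorem, $\eta\mapsto h^\eta$ is bounded.

The functions $G(\phi\bar u)$, with $\phi$ bounded and Borel, have orthogonal complement $\Delta\mathcal Z$. They are therefore dense in $\{h\in\mathcal H:[h]=0\}$. Consequently every element of $\mathcal H$ can be approximated in $L^2$, together with its jump, by functions $h=G(\phi\bar u)+h^\eta$ with continuous $\eta$.

For such an $h$, let $u_t$ be the push-forward of $(1+t\phi)\bar u$ under the map that fixes $K$ and sends $x\in\Sigma$ to $x+t\eta(x)\mathbf n(x)/m(x)$. By (4.1),

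$$\frac{2D(u_t)}{t^2}\to\int_\Sigma\frac{|\bar g|}{|m|}\eta^2\,d\sigma\qquad\text{as }t\downarrow0. \tag{4.4}$$

Put $h_t=G(u_t-\bar u)/t$. Taylor's formula along the normals, the Cauchy–Schwarz inequality and interior $H^2$-regularity give $|\int(h_t-h)\Delta z|\lesssim\sqrt t\,\|\Delta z\|_2$ for $z\in\mathcal D$. So $h_t\to h$ in $L^2(\Omega)$. It follows that the left-hand side of (4.3) is at least $\kappa\|h\|_2^2$, first for these $h$ and then on all of $\mathcal H$.

Next let $x_0\in\Sigma$ and let $s>0$ be small. Since $d\ge2$, there is an orthonormal sequence $h_k=G(\phi_k\bar u)$ with bounded $\phi_k$ supported in $B_s(x_0)$. We have $D(\bar u+t\phi_k\bar u)=0$ for small $t$, so $Q(h_k)\ge\kappa$. By (C), $h_k\to0$ in $L^2(\Omega\setminus B_{2s}(x_0))$. Hence $\sup_{B_{2s}(x_0)}\bar a\ge\kappa$, and $s\to0$ gives $\bar a(x_0)\ge\kappa$.

*Sufficiency, for $d\le3$.* Assume (4.2), (4.3) and $\Lambda\le0$. Then there are $u_k$ such that, with $t_k=\|G(u_k-\bar u)\|_2\to0$ and $h_k=G(u_k-\bar u)/t_k$,

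$$h_k\rightharpoonup h\ \text{in }L^2(\Omega),\qquad 2D(u_k)/t_k^2\to L<\infty,\qquad\limsup_kQ(h_k)+L\le0. \tag{4.5}$$

We have $\gamma\|u_k\|_{\mathcal M}=\gamma\|\bar u\|_{\mathcal M}+D(u_k)-t_k\int\bar gh_k\to\gamma\|\bar u\|_{\mathcal M}$. Thus $u_k\rightharpoonup^\star\bar u$ and $|u_k|\rightharpoonup^\star|\bar u|$.

Let $z\in\mathcal Z$ be smooth near $\Sigma$ and zero near $K$. Such functions are dense in $\mathcal Z$, because $\Sigma$ and $\partial K$ are smooth. By (4.1), $z^2/\psi$ extends to an element of $C_D(\overline\Omega)$ that equals $2(\partial_{\mathbf n}z)^2/|\bar g|$ on $\Sigma$ and $0$ on $K$. Young's inequality and $D(u)\ge\int\psi\,d|u|$ give

$$-2\int h_k\Delta z=\frac2{t_k}\int z\,du_k\le\frac{2D(u_k)}{t_k^2}+\frac12\int\frac{z^2}\psi\,d|u_k| .$$

Passing to the limit and then optimizing over multiples of $z$, we find

$$\Big|\int h\,\Delta z\Big|^2\le L\int_\Sigma\frac{|m|}{|\bar g|}(\partial_{\mathbf n}z)^2\,d\sigma.$$

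By density and the Riesz representation theorem, $h\in\mathcal H$ and $\int_\Sigma|\bar g||m|^{-1}[h]^2\le L$.

On $K$ we have $\bar g=-\Delta\bar p=0$, hence $\bar a>0$. Together with (4.2), this gives $\bar a\ge c>0$ on a neighbourhood $U$ of $\operatorname{supp}\bar u$. Outside any smaller neighbourhood $u_k$ has mass $O(t_k^2)$, so (C) shows $h_k\to h$ in $L^2(\Omega\setminus U)$. Therefore

$$Q(h_k)\ge Q(h)+c\|h_k-h\|_2^2+o(1).$$

With (4.3) and (4.5) this forces $h=0$ and $\|h_k\|_2\to0$, contradicting $\|h_k\|_2=1$. ☐

**Example 4.3.** We show that (3.4) is not necessary for (QG). Let $\Omega=(-1,1)$, $\rho=1$, $\Gamma_N=\emptyset$ and $\gamma=1$. Take a smooth admissible $\xi$ with $\xi(0)=1$ and $\xi'(0)=-\frac9{20}$. For $m>0$ put

$$\bar u=m\delta_0,\qquad\bar p=x^2+x^3-x^5-1,\qquad y_d=\bar y+\xi(\bar y)\bar p''.$$

Then $\bar u$ is stationary, and Assumption 4.1 holds with $\Sigma=\{0\}$. The elements of $\mathcal H$ equal $c_-(1+x)$ for $x<0$ and $c_+(1-x)$ for $x>0$.

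As $m\to0$ we have $\bar a\to1-\frac9{20}\bar p''$ uniformly. Thus $\bar a(0)\to\frac1{10}$ and

$$Q(h)\to\tfrac{13}{120}c_-^2-\tfrac1{24}c_+^2 .$$

This limit is positive for $c_-=c_+\ne0$, and the surface term is $\frac2m(c_+-c_-)^2$. Hence (QG) holds for small $m$.

On the other hand, $Q(h)<0$ for $c_-=0$, $c_+=1$ and small $m$. By (4.4), the corresponding directions $u_t-\bar u$ lie in the cone of (3.4) for small $t$. So (3.4) fails for every $\tau>0$.

## 5. The case $d=3$

It remains to examine hypothesis (V). In Section 5.1 we remove it from the characterization of (QG) when the data are regular. In Section 5.2 we show that it cannot be removed in general.

### 5.1. Hölder continuous desired states

**Assumption 5.1.** Let $d=3$, $\rho=\mathrm{id}$ and $\Gamma_N=\emptyset$. Let $\xi'$ be locally Lipschitz, and $y_d\in C^{0,\alpha}(\overline\Omega)$ for some $\alpha\in(0,1)$.

**Theorem 5.2.** *Under Assumptions 1.1, 1.2 and 5.1, a stationary control satisfies (QG) if and only if $\Lambda>0$. In that case (V) holds and $\Lambda_J=\Lambda$.*

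The reason is that coercivity itself forces (V).

**Proposition 5.3.** *Let Assumption 5.1 hold. Suppose that for some $\kappa>0$*

$$Q(Gv)\ge\kappa\|Gv\|_2^2\qquad\text{for all }v=\delta_x-\delta_{x'},\quad x,x'\in\operatorname{supp}\bar u. \tag{5.1}$$

*Then (V) holds.*

For constant $\xi$ the adjoint state solves a biharmonic obstacle problem. Our use of the sign of second derivatives of the biharmonic fundamental solution follows an idea from the regularity theory of that problem, due to Frehse [8] and Caffarelli and Friedman [3]. In the nonlinear case this sign has to be recovered from (5.1), one scale at a time.

*Proof of Proposition 5.3.* Fix $x_0\in\operatorname{supp}\bar u$. By symmetry we may assume $\bar p(x_0)=-\gamma$. Put

$$\mu=\bar u^+,\qquad N(z)=\frac1{4\pi|z|},\qquad\theta(x,s)=\frac{\mu(B_s(x))}s.$$

By compactness of the support, it suffices to show that $\theta(x,s)\to0$ as $s\to0$ and $x\to x_0$ within $\operatorname{supp}\mu$.

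Let $B$ be a ball centred at $x_0$ with $\overline B\subset\Omega\setminus\operatorname{supp}\bar u^-$. On $B$ we have $\bar w=H+N*\mu$, with $H$ harmonic near $\overline B$. By Lemma 2.1 and lower semicontinuity,

$$N*\mu(x)=\frac1{4\pi}\int_0^\infty\theta(x,s)\frac{ds}s$$

is bounded on all of $B$. In particular $\mu$ has no atoms in $B$. All functions $H+N*\mu'$ with $0\le\mu'\le\mu$ map $B$ into one compact interval. On that interval $a$ is Lipschitz in its second variable and $\alpha$-Hölder in its first.

*Step 1: dyadic decomposition.* Let $R>0$ be small and $|x-x_0|\le R/4$. Constants below are independent of $R$, $x$ and the indices. Set

$$\Theta(x,s)=s^\alpha+\sup_{t\ge s}(s/t)^\alpha\theta(x,t).$$

For $i\ge0$ let $r_i=2^{1-i}R$, $\theta_i=\theta(x,r_i)$, $\Theta_i=\Theta(x,r_i)$, and $X_n=\max_{i\le n}\Theta_i$. Since $\theta(x,s)\le2\theta(x,t)$ for $s\le t\le2s$, we have

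$$\sum_i\theta_i\lesssim1,\qquad\theta_i\le\Theta_i\lesssim1,\qquad X_{n+1}\le2X_n,\qquad X_n\le\Theta_0+2\max_{i\le n}\theta_i. \tag{5.2}$$

Finiteness of $N*\mu(x_0)$ shows that

$$\varepsilon:=R+\sum_{i\ge0}\theta(x_0,r_i)+\sup_{s\le4R}\Theta(x_0,s)\to0\qquad\text{as }R\to0.$$

Fix $n\ge2$ and let $\nu=\mu|_{B_R(x_0)}$. Let $\nu_i$ be the restriction of $\nu$ to $B_{r_i}(x)\setminus B_{r_{i+1}}(x)$ for $i<n$, and to $B_{r_n}(x)$ for $i=n$. Define

$$U_i=N*\nu_i,\qquad w_0=H+N*(\mu-\nu),\qquad w_{i+1}=w_i+U_i,\qquad a_i=a(x,w_i(x)).$$

Then $w_0$ does not depend on $x$ or $n$, and $w_{n+1}=\bar w$. On $B$,

$$g(\cdot,\bar w)-g(\cdot,w_0)=\sum_{i=0}^n(a_i+b_i)U_i,\qquad b_i=\int_0^1a(\cdot,w_i+\tau U_i)\,d\tau-a_i. \tag{5.3}$$

Write $\|\phi\|_{p,s}=(s^{-3}\int_{B_s(x)\cap B}|\phi|^p)^{1/p}$. Direct integration gives

$$\|N(\cdot-z)\|_{5/2,s}\lesssim\frac1s,\qquad\|N(\cdot-z)-N(x-z)\|_{5/2,s}\lesssim\min\Big(\frac1{|x-z|},\frac s{|x-z|^2}\Big).$$

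For $i\le n$, the function $w_i-H$ is the potential of a part of $\mu$ that does not charge $B_{r_i/4}(x)$. Minkowski's inequality therefore gives, for $s\ge r_i$,

$$\|w_i-w_i(x)\|_{5/2,s}\lesssim s^\alpha+\int_{r_i/4}^\infty\min\Big(1,\frac st\Big)\theta(x,t)\frac{dt}t\lesssim\Big(\frac s{r_i}\Big)^\alpha\Theta_i,$$

$$\|U_i+\dots+U_n\|_{5/2,s}\lesssim\theta_ir_i/s.$$

Consequently $|b_i|\lesssim1$ and

$$\|b_i\|_{5/2,s}+\|\bar a-a_i\|_{5/2,s}\lesssim(s/r_i)^\alpha\Theta_i\qquad(s\ge r_i). \tag{5.4}$$

Put $E_i=\mathbf 1_Bb_iU_i$. Summation over dyadic shells gives the first estimate below, and Hölder's inequality with $\frac12=\frac25+\frac1{10}$ gives the second:

$$\int_{|z-x|\ge r_i/8}\frac{|E_i(z)|}{|z-x|^3}\,dz\lesssim\theta_i\Theta_i,\qquad\|E_i\|_{2,16r_i}\lesssim\theta_i\Theta_i^{1/4}. \tag{5.5}$$

For $i<n$, differentiation of the potentials shows $r_i|\nabla w_i|\lesssim\Theta_i$ and $U_i+r_i|\nabla U_i|\lesssim\theta_i$ on $B_{r_i/8}(x)$. On this ball, therefore,

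$$\sup|E_i|+r_i^\alpha[E_i]_{C^{0,\alpha}}\lesssim\theta_i\Theta_i. \tag{5.6}$$

*Step 2: second differences of $\bar p$.* Let

$$p_0=\bar p-N*\big(\mathbf 1_B[g(\cdot,\bar w)-g(\cdot,w_0)]\big).$$

Then $-\Delta p_0=g(\cdot,w_0)$ is locally Hölder continuous in $B_R(x_0)$, so $p_0\in C^2(B_R(x_0))$. For $k\in\mathbb R^3$ with $2r_n\le|k|\le4r_n$ and a centre $c\in\{x,x+k\}$, write

$$\delta^2\phi=\frac{\phi(c+k)+\phi(c-k)-2\phi(c)}{|k|^2},\qquad K_i=\frac1{8\pi}\int\delta^2|\cdot-z|\,d\nu_i(z).$$

Convexity of the Euclidean norm gives $K_i\ge0$. Since $\delta^2|\cdot-z|\lesssim(r_n+|z-x|)^{-1}$, we also have $K_i\lesssim\theta_i$. If $c=x$, then $\delta^2|\cdot-z|\ge1/|k|$ for $z\in B_{r_n}(x)$, so that $K_n\gtrsim\theta_n$.

We claim that

$$\Big|\delta^2\bar p-\delta^2p_0+\sum_{i=0}^na_iK_i\Big|\lesssim R+\sum_{i=0}^n\theta_i\Theta_i+\max_{i\le n}\theta_i\Theta_i^{1/4}. \tag{5.7}$$

Insert (5.3) into the definition of $p_0$. The function $N*(\mathbf 1_BU_i)+\frac1{8\pi}|\cdot|*\nu_i$ is harmonic in $B$ and bounded there by a constant times $\nu_i(\mathbb R^3)$. So replacing $\delta^2(N*(\mathbf 1_BU_i))$ by $-K_i$ produces a total error $\lesssim\nu(\mathbb R^3)\lesssim R$.

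It remains to bound $\delta^2(N*E_i)$. For $i\le n-8$, the three points lie in $B_{r_i/16}(x)$. There $|\nabla^2(N*E_i)|\lesssim\theta_i\Theta_i$, by (5.5), (5.6) and the interior $C^{0,\alpha}$-to-$C^2$ estimate for Newtonian potentials [9, Lemma 4.4].

For the at most eight remaining indices, $r_i$ is comparable to $|k|$. The kernel $z\mapsto\delta^2N(\cdot-z)$ has $L^2$-norm $\lesssim r_i^{-3/2}$ on $B_{16r_i}(x)$, and its modulus is $\lesssim|z-x|^{-3}$ outside this ball. Thus (5.5) gives $|\delta^2(N*E_i)|\lesssim\theta_i\Theta_i^{1/4}$. This proves (5.7).

*Step 3: a degenerate direction.* Since $\mu$ has no atom at $x_0$, there are points $x_0+2k\in\operatorname{supp}\mu$ with $0\ne k\to0$. We may assume $k/|k|\to e$. Apply (5.7) with $x=x_0$, $c=x_0+k$ and a matching $n$. Here $\delta^2\bar p\le0$, because $\bar p$ attains its minimum at both end points. Hence $\delta^2p_0\le C\varepsilon$, and in the limit $\partial_{ee}p_0(x_0)\le C\varepsilon$.

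Choose $x_1\in\operatorname{supp}\mu\cap B_R(x_0)$ with $x_1\ne x_0$. Then choose $0<r_*\le\min(R/4,|x_1-x_0|/3)$ such that

$$\partial_{ee}p_0\le(C+1)\varepsilon\quad\text{on }B_{3r_*}(x_0). \tag{5.8}$$

From now on let $x\in\operatorname{supp}\mu\cap B_{r_*}(x_0)$.

*Step 4: the sign of $a_i$.* We show that there is $\delta_0>0$, independent of $R$, $x$ and $n$, such that $r_n<r_*$ and $X_n\le\delta_0$ imply

$$a_iK_i\ge0\quad(i<n),\qquad a_n\ge\kappa/4. \tag{5.9}$$

If $\nu_i=0$, then $K_i=0$. If $i<n$ and $\nu_i\ne0$, there is $x'\in\operatorname{supp}\mu$ with $r_i/2\le|x-x'|\le r_i$. By the maximum principle, $h=G(\delta_x-\delta_{x'})$ differs from $N(\cdot-x)-N(\cdot-x')$ by $O(r_i)$, uniformly in $\Omega$. Note that $r_i^\alpha\le\delta_0$. For small $\delta_0$ and $L\ge2$, scaling gives

$$\|h\|_2^2\gtrsim r_i,\qquad\int_\Omega|h|^{5/2}\lesssim r_i^{1/2},\qquad\int_{\Omega\setminus B_{Lr_i}(x)}h^2\lesssim\frac{r_i}L+r_i^2 .$$

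Given $L$, we have $B_{Lr_i}(x)\subset B$ for small $\delta_0$. On this ball we apply Hölder's inequality with exponents $5$ and $\frac54$, and use (5.4) and the boundedness of $\bar a-a_i$. This gives

$$\int_\Omega|\bar a-a_i|\,h^2\lesssim\big(L^{-1}+r_i+L^2\Theta_i^{1/2}\big)\|h\|_2^2 .$$

Taking first $L$ large and then $\delta_0$ small, we infer from (5.1) that $a_i\ge\kappa/2$.

Since $|x_1-x|>2r_*$, there is a largest $i<n$ with $\nu_i\ne0$. For this index $w_n=w_i+U_i$, so $|a_n-a_i|\lesssim U_i(x)\lesssim\delta_0$. Decreasing $\delta_0$ completes the proof of (5.9).

*Step 5: iteration over the scales.* Suppose $r_n<r_*$ and $X_n\le\delta_0$. Use (5.7) with $c=x$ and $k=2r_ne$. Now $\delta^2\bar p\ge0$, because $\bar p$ attains its minimum at $x$. With (5.8), (5.9) and $K_n\gtrsim\theta_n$, we obtain

$$\theta_n\lesssim\varepsilon+\sum_{i<n}\theta_iX_i+X_n^{5/4}.$$

The same bound holds if $r_n\ge r_*$, since then $\Theta_n\le2\Theta(x_0,2r_n)\le2\varepsilon$. In particular $X_0\le2\varepsilon$.

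The right-hand side is nondecreasing in $n$, so by (5.2) it also bounds $X_n$ up to a constant. After decreasing $\delta_0$ we can absorb $X_n^{5/4}$. The discrete Gronwall inequality and $\sum_i\theta_i\lesssim1$ then give a constant $C_*$ such that

$$X_n\le\delta_0\quad\Longrightarrow\quad X_n\le C_*\varepsilon .$$

Let $R$ be so small that $2\max(1,C_*)\varepsilon\le\delta_0$. Since $X_{n+1}\le2X_n$, induction shows $X_n\le C_*\varepsilon$ for all $n$. Hence $\theta(x,s)\le2C_*\varepsilon$ for all $s\le2R$ and all $x\in\operatorname{supp}\mu\cap B_{r_*}(x_0)$. As $\varepsilon\to0$ with $R$, the proof is complete. ☐

*Proof of Theorem 5.2.* Let $v=\phi\bar u\ne0$ with $\phi$ bounded. Then $D(\bar u+tv)=0$ for small $t$. By (3.2) and (3.3), both quotients in (3.1) converge along $tv$ to $Q(Gv)/\|Gv\|_2^2$.

Thus, if $\Lambda>0$ or $\Lambda_J>0$, there is $\kappa>0$ with $Q(Gv)\ge\kappa\|Gv\|_2^2$ for all such $v$. Dirac measures at points of $\operatorname{supp}\bar u$ are weak-$\star$ limits of normalized restrictions of $|\bar u|$, so (5.1) follows. Proposition 5.3 gives (V). Theorem 3.1 and Lemma 3.2 now yield the claim. ☐

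Without (V) we do not assert that $\Lambda\ge0$ at local solutions that lack quadratic growth. We also leave open whether mere continuity of $y_d$ suffices in Theorem 5.2.

### 5.2. A counterexample with bounded desired state

**Theorem 5.4.** *Let $\Omega=B_2(0)\subset\mathbb R^3$, $\rho=\mathrm{id}$ and $\Gamma_N=\emptyset$. There are data satisfying Assumption 1.2, with $\xi\in C^\infty(\mathbb R)$, and a stationary control $\bar u$ with $\bar a\equiv1$, hence $\Lambda\ge1$, that is not a local solution of (P), even in the norm topology of $\mathcal M$.*

*Proof.* Choose a smooth $\xi\ge\frac12$ with bounded derivative such that $\xi=1$ on $(-\infty,3]$ and $\xi'<0$ on $(3,\infty)$. Then $(\Xi^{-1})''>0$ on $(3,\infty)$.

For $k\ge1$ let $x_k=2^{-k}e_1$ and $r_k=8^{-k}$, and let $\sigma_k$ be the surface measure on $\partial B_{r_k}(x_k)$. Put $\bar u=\sum_kr_k^{-1}\sigma_k$. Since the balls $B_{2^{-k}/4}(x_k)$ are disjoint,

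$$0\le\bar w\le N*\bar u=\sum_k\min\Big(1,\frac{r_k}{|\cdot-x_k|}\Big)\le1+\sum_k4^{1-k}<3 .$$

So $\bar y=\bar w$ and $\bar a\equiv1$, for any choice of $y_d$.

Take $0\ne\beta\in C_c^\infty(B_{1/5}(0)\setminus\{0\})$ and $\chi\in C_c^\infty(\Omega)$, both with values in $[0,1]$, and with $\chi=1$ on $B_1(0)$. Set

$$\beta_k=r_k^2\,\beta\Big(\frac{\cdot-x_k}{r_k}\Big),\qquad\bar p=\gamma\Big(\sum_k\beta_k-\chi\Big)\in W^{2,\infty}(\Omega),\qquad y_d=\bar y+\Delta\bar p.$$

Then $y_d$ is bounded and $\bar p$ is the adjoint state. Moreover $|\bar p|\le\gamma$, and $\bar p=-\gamma$ on $\operatorname{supp}\bar u$. Thus $\bar u$ is stationary.

Let $u_k=\bar u-r_k^{-1}\sigma_k+4\pi r_k\delta_{x_k}$, obtained by moving the mass of one sphere to its centre. We have $\|u_k\|_{\mathcal M}=\|\bar u\|_{\mathcal M}$, $\|u_k-\bar u\|_{\mathcal M}\to0$, and

$$w_k:=Gu_k=\bar w+\Big(\frac{r_k}{|\cdot-x_k|}-1\Big)^+.$$

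Put $y_k=\Xi^{-1}(w_k)$. Both $w_k$ and $\bar y$ are harmonic near $\operatorname{supp}\beta_k$. Integration by parts gives

$$\hat J(u_k)-\hat J(\bar u)=\frac12\|y_k-\bar y\|_2^2-\gamma\int(y_k-\bar y)\Delta\beta_k\le Cr_k^3-\gamma\int\beta_k\,(\Xi^{-1})''(w_k)|\nabla w_k|^2 .$$

The last integral equals $r_k^3I(W_k)$, where $W_k(z)=\bar w(x_k+r_kz)$ and

$$I(W)=\int\beta\,(\Xi^{-1})''\big(W+|z|^{-1}-1\big)\,\big|\nabla(W+|z|^{-1})\big|^2\,dz .$$

Each $W_k$ belongs to the set of harmonic functions $B_1(0)\to[0,3]$, which is compact in $C^1_{\rm loc}$. On this set $I$ is continuous. It is also positive, because $W+|z|^{-1}-1$ exceeds $3$ on $\operatorname{supp}\beta$ and is analytic and nonconstant in the punctured ball.

Hence $I(W_k)\ge c>0$. The constants $c$ and $C$ do not depend on $k$ or $\gamma$. For $\gamma>C/c$ we obtain $\hat J(u_k)<\hat J(\bar u)$ for all $k$. ☐

This control satisfies the second-order condition of [10, Theorem 4.8]. In dimension three, the conclusion of that theorem therefore cannot be strengthened to local optimality for (P) without a further hypothesis such as (V) or Assumption 5.1.
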